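\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{apxproof}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheoremrep{fact}{Fact}
\newtheoremrep{lemma}{Lemma}
\newtheoremrep{proposition}{Proposition}
\newtheoremrep{theorem}{Theorem}

\DeclareMathOperator{\lfp}{lfp}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{A Short Proof of Fixpoint Decomposition under Algebraic Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence lets one reason about a knowledge base through smaller, overlapping modules. Heyninck defined it for operators on product lattices and showed that, for an approximating operator over a complete lattice, the Kripke-Kleene, stable and well-founded fixpoints can be assembled from those of the modules. This paper gives a shorter, self-contained proof. The original argument extends a local fixpoint to a global one by iteration. We fill the missing coordinates with the top element, which yields a prefixpoint in one step. This is the classical fixpoint fusion argument applied to a projection, and it needs only the Knaster-Tarski theorem. The proof handles one module at a time, so it applies to any family of modules covering all coordinates, including the leaves of a finite conditional independence tree. The accompanying tractability results, for finite powerset lattices with the number of atoms as input size, follow by counting.
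\end{abstract}

\section{Introduction}

Probabilistic reasoning is often feasible because a large model falls apart into small pieces once a few shared variables are known \citep{pearl}. The same idea has been pursued in logic \citep{darwiche}. \citet{heyninck} formulated it within \emph{approximation fixpoint theory} (AFT) \citep{dmt}, where a knowledge base is an operator on a lattice and its semantics are fixpoints. A single algebraic result then serves logic programs, default theories and other formalisms at once.

The main result of that work is a decomposition theorem. Suppose an approximating operator over a complete lattice $\Lc_1\otimes\Lc_2\otimes\Lc_3$ makes $\Lc_1$ and $\Lc_2$ independent given $\Lc_3$. Then a pair is a Kripke-Kleene, stable or well-founded fixpoint exactly when its restrictions to $\Lc_1\otimes\Lc_3$ and $\Lc_2\otimes\Lc_3$ are. This is the content of Propositions~4 and~7 there, which build on Propositions~1--3, 5 and~6. (Numbers refer to the arXiv version.)

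The substantial step in the original proof concerns least fixpoints. A fixpoint on $\Lc_1\otimes\Lc_3$ is extended to a fixpoint on the whole lattice by iterating the other local operator, transfinitely in general, while checking that the two operators agree on $\Lc_3$. This construction can be dropped. A least fixpoint lies below every \emph{prefixpoint}, and a local fixpoint $a$ extends to a prefixpoint for free, namely $a\otimes\top$. The idea is familiar from fixpoint calculus (see Section~\ref{sec:related}). Our contribution is to reduce the entire theorem to it. Specifically, we give:

\noindent (1) A proof of the decomposition theorem under its original hypotheses, with no iteration of operators and no reasoning about the shared component $\Lc_3$. It works unchanged for any covering family of modules.

\noindent (2) The decomposition along finite conditional independence trees (Proposition~8 there) as an instance. Its clause on least fixpoints needs monotonicity and completeness, which the printed statement omits but its proof uses. We show that neither can be dropped.

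\noindent (3) A counting proof of the fixed-parameter results (Propositions~9 and~10 there), in their original setting of finite powerset lattices with the number of atoms as input size.

\noindent{\bf Outline of the Paper}: Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ci} treats arbitrary operators, and Section~\ref{sec:aft} proves the main theorem. Trees and complexity are the subject of Section~\ref{sec:fpt}. Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The main argument is given in the text, and the remaining proofs are in the appendix.

\section{Background and Preliminaries}\label{sec:prelim}

We use two standard facts, one on lattices and one on AFT. Both are proved in the appendix.

\subsection{Lattices and sub-lattices}

Throughout, $\Lc=\bigotimes_{k\in I}\Lc_k$ is a non-empty product of lattices, ordered coordinatewise. It is complete exactly when all its factors are. For $J\subseteq I$ we put $\Lc_J=\bigotimes_{k\in J}\Lc_k$ and write $x_{|J}\in\Lc_J$ for the restriction of $x\in\Lc$. For $a\in\Lc_J$ and $b\in\Lc_{I\setminus J}$, the element of $\Lc$ with these two restrictions is $a\otimes b$.

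An \emph{operator} is a map $O:\Lc\to\Lc$. It is \emph{monotonic} if $x\leq y$ implies $O(x)\leq O(y)$. An element $x$ is a \emph{fixpoint} if $O(x)=x$ and a \emph{prefixpoint} if $O(x)\leq x$. The first fact is the Knaster-Tarski theorem \citep{tarski}.

\begin{factrep}\label{fact:kt}
A monotonic operator $O$ on a complete lattice has a least fixpoint $\lfp(O)$, and $\lfp(O)\leq p$ for every prefixpoint $p$ of $O$.
\end{factrep}
\begin{appendixproof}
Let $m$ be the meet of all prefixpoints. For each prefixpoint $p$ we have $O(m)\leq O(p)\leq p$, so $O(m)\leq m$. By monotonicity $O(m)$ is a prefixpoint too, so $m\leq O(m)$. Thus $m$ is a fixpoint below all prefixpoints, and hence below all fixpoints.
\end{appendixproof}

\subsection{Approximation Fixpoint Theory}

The \emph{information order} on $\Lc^2$ is given by $(x,y)\leq_i(x',y')$ iff $x\leq x'$ and $y'\leq y$. Under this order $\Lc^2$ is the product of the lattices $\Lc_k^2$, with restrictions $(x,y)_{|J}=(x_{|J},y_{|J})$. It is complete if $\Lc$ is.

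An operator $\Oc$ on $\Lc^2$, with components $\Oc(x,y)=(\Oc_l(x,y),\Oc_u(x,y))$, is \emph{approximating} if it is $\leq_i$-monotonic and $\Oc_l(x,x)=\Oc_u(x,x)$ for all $x$. For complete $\Lc$, its \emph{stable operator} is
\[
S(\Oc)(x,y)=\bigl(\lfp(\Oc_l(\cdot,y)),\ \lfp(\Oc_u(x,\cdot))\bigr).
\]
The second fact \citep{dmt} justifies this definition and the ones that follow.

\begin{factrep}\label{fact:stable}
Let $\Lc$ be complete and $\Oc$ approximating. Then all operators $\Oc_l(\cdot,y)$ and $\Oc_u(x,\cdot)$ are monotonic, and $S(\Oc)$ is $\leq_i$-monotonic.
\end{factrep}
\begin{appendixproof}
By $\leq_i$-monotonicity, $\Oc_l$ preserves the order in its first argument and reverses it in its second, while $\Oc_u$ does the opposite. This gives the first claim. If $F\leq G$ pointwise for monotonic operators $F,G$, then $\lfp(G)$ is a prefixpoint of $F$, so $\lfp(F)\leq\lfp(G)$ by Fact~\ref{fact:kt}. Hence $y\mapsto\lfp(\Oc_l(\cdot,y))$ and $x\mapsto\lfp(\Oc_u(x,\cdot))$ reverse the order, which is the second claim.
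\end{appendixproof}

For complete $\Lc$, the \emph{Kripke-Kleene fixpoint} of $\Oc$ is the $\leq_i$-least fixpoint of $\Oc$. The \emph{(three-valued) stable fixpoints} are the fixpoints of $S(\Oc)$, and those of the form $(x,x)$ are \emph{two-valued}. The \emph{well-founded fixpoint} is the $\leq_i$-least fixpoint of $S(\Oc)$.

\section{Conditional Independence}\label{sec:ci}

Conditional independence asks that two overlapping sets of coordinates each evolve on their own. We name this property for a single set.

\begin{definition}
A set $J\subseteq I$ is a \emph{module} of an operator $O$ on $\Lc$ if there is an operator $O_J$ on $\Lc_J$, the \emph{local operator}, such that
\[
O(x)_{|J}=O_J(x_{|J})\qquad\text{for all }x\in\Lc.
\]
A \emph{cover} for $O$ is a family of modules of $O$ whose union is $I$.
\end{definition}

The local operator is unique, because restriction is surjective. For $I=\{1,2,3\}$, the relation $\Lc_1\indep_O\Lc_2\mid\Lc_3$ of \citet[Definition~4]{heyninck} says precisely that $\{1,3\}$ and $\{2,3\}$ are modules of $O$. These two sets then form a cover.

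The following lemma is the core of the proof.

\begin{lemma}\label{lem:top}
Let $O$ be a monotonic operator on a complete lattice $\Lc$, and let $J$ be a module of $O$. Then $\lfp(O)_{|J}$ is the least fixpoint of $O_J$.
\end{lemma}
\begin{inlineproof}
Put $x=\lfp(O)$. Then $O_J(x_{|J})=O(x)_{|J}=x_{|J}$. Let $a$ be any fixpoint of $O_J$, and let $\top$ be the greatest element of $\Lc_{I\setminus J}$. The restriction of $O(a\otimes\top)$ to $J$ is $O_J(a)=a$, so
\[
O(a\otimes\top)\leq a\otimes\top .
\]
Fact~\ref{fact:kt} gives $x\leq a\otimes\top$, and therefore $x_{|J}\leq a$.
\end{inlineproof}

Passing from one module to a cover is just a comparison of coordinates.

\begin{proposition}\label{prop:cover}
Let $\Mc$ be a cover for an operator $O$ on $\Lc$, and let $x\in\Lc$.
\begin{enumerate}
\item $x$ is a fixpoint of $O$ iff $x_{|J}$ is a fixpoint of $O_J$ for all $J\in\Mc$.
\item $O$ is monotonic iff $O_J$ is monotonic for all $J\in\Mc$.
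\item If $\Lc$ is complete and $O$ is monotonic, then $x=\lfp(O)$ iff $x_{|J}=\lfp(O_J)$ for all $J\in\Mc$.
\end{enumerate}
\end{proposition}
\begin{inlineproof}
Two elements of $\Lc$ are related by $=$, or by $\leq$, iff their restrictions to all $J\in\Mc$ are. For~1, apply this to $O(x)$ and $x$. For~3, apply it to $x$ and $\lfp(O)$, using Lemma~\ref{lem:top}. For ``if'' in~2, apply it to $O(y)$ and $O(z)$ with $y\leq z$. For ``only if'', note that $O_J(a)=O(a\otimes b)_{|J}$ for any fixed $b\in\Lc_{I\setminus J}$.
\end{inlineproof}

For $\Mc=\{\{1,3\},\{2,3\}\}$, the three items are Propositions~1, 2 and~3 of \citet{heyninck}.

\section{Conditional Independence and AFT}\label{sec:aft}

The stable operator is built from least fixpoints, so Lemma~\ref{lem:top} shows that it inherits every module. The main theorem follows.

\begin{theorem}\label{thm:main}
Let $\Lc$ be complete, let $\Oc$ be an approximating operator on $\Lc^2$, and let $\Mc$ be a cover for $\Oc$. Then every $\Oc_J$ with $J\in\Mc$ is approximating and satisfies
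\begin{equation}\label{eq:stable}
S(\Oc)(x,y)_{|J}=S(\Oc_J)(x_{|J},y_{|J})\qquad\text{for all }x,y\in\Lc.
\end{equation}
Moreover, $(x,y)$ is a fixpoint of $\Oc$ iff $(x_{|J},y_{|J})$ is a fixpoint of $\Oc_J$ for all $J\in\Mc$. The same equivalence holds for Kripke-Kleene, three-valued stable, two-valued stable and well-founded fixpoints.
\end{theorem}
\begin{inlineproof}
Written in components, the statement that $J$ is a module of $\Oc$ reads
\begin{equation}\label{eq:components}
\Oc_l(x,y)_{|J}=(\Oc_J)_l(x_{|J},y_{|J}),\qquad
\Oc_u(x,y)_{|J}=(\Oc_J)_u(x_{|J},y_{|J}).
\end{equation}
Taking $x=y$ and using Proposition~\ref{prop:cover}(2), we see that $\Oc_J$ is approximating.

By \eqref{eq:components}, $J$ is a module of $\Oc_l(\cdot,y)$ and of $\Oc_u(x,\cdot)$, with local operators $(\Oc_J)_l(\cdot,y_{|J})$ and $(\Oc_J)_u(x_{|J},\cdot)$. Both operators are monotonic by Fact~\ref{fact:stable}, and Lemma~\ref{lem:top} applied to each gives \eqref{eq:stable}.

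So $\Mc$ is also a cover for $S(\Oc)$, with local operators $S(\Oc_J)$. Now apply Proposition~\ref{prop:cover}(1) and~(3) to the monotonic operators $\Oc$ and $S(\Oc)$ on $\langle\Lc^2,\leq_i\rangle$. The two-valued case follows because $x=y$ iff $x_{|J}=y_{|J}$ for all $J\in\Mc$.
\end{inlineproof}

If $\Lc_1^2\indep_\Oc\Lc_2^2\mid\Lc_3^2$, we may take $\Mc=\{\{1,3\},\{2,3\}\}$, and the equivalences become Propositions~4 and~7 of \citet{heyninck}. Completeness is part of the definition of the Kripke-Kleene and stable semantics there, as it is here. For plain fixpoints it is not needed, by Proposition~\ref{prop:cover}(1). Propositions~5 and~6 of that paper are \eqref{eq:components} and \eqref{eq:stable}, read one component at a time.

\section{Trees and Parametrized Complexity}\label{sec:fpt}

The original paper goes on to split modules repeatedly and to draw algorithmic consequences. Both steps reduce to the notion of a cover.

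\subsection{Conditional Independence Trees}

The next definition restates Definition~5 of \citet{heyninck} in our notation.

\begin{definition}
A \emph{conditional independence tree} (CIT) for $O$ is a finite rooted binary tree in which each vertex carries a set $J\subseteq I$, an operator on $\Lc_J$, and a partition $\langle I_1,I_2,I_3\rangle$ of $J$ into possibly empty blocks, such that:
\begin{itemize}
\item the root carries $I$ and $O$;
\item at each vertex, the \emph{halves} $I_1\cup I_3$ and $I_2\cup I_3$ are modules of the operator carried there;
\item the children of an inner vertex carry its halves, with their local operators.
\end{itemize}
The halves of the leaves are the \emph{leaf modules}.
\end{definition}

A tree is only a way of presenting a cover.

\begin{propositionrep}\label{prop:tree}
The leaf modules of a CIT for $O$ form a cover for $O$, with the local operators that the tree assigns to them.
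\end{propositionrep}
\begin{appendixproof}
If $J$ is a module of $O$ and $K\subseteq J$ is a module of $O_J$, then
\[
O(x)_{|K}=O_J(x_{|J})_{|K}=(O_J)_K(x_{|K}).
\]
So $K$ is a module of $O$ with local operator $(O_J)_K$. Applying this down each branch shows that the leaf modules are modules of $O$. Every index carried by a vertex lies in one of its halves, so every $k\in I$ can be followed from the root into a leaf module.
\end{appendixproof}

Proposition~\ref{prop:cover} and Theorem~\ref{thm:main} therefore apply to the leaf modules. In particular, items~1 and~3 of Proposition~\ref{prop:cover} give the two clauses of Proposition~8 of \citet{heyninck}. The clause on least fixpoints is printed there without assuming monotonicity or completeness, although its proof invokes a result that assumes both. Without either one it is false, even for a tree with a single vertex.

\begin{example}
Let $\Lc_2=\Lc_3=\{0,1\}$, let $\Lc_1$ be a chain containing $0$, and put
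\[
O(x_1,x_2,x_3)=(h(x_1,x_3),\,x_3,\,x_3),
\]
where $h(\cdot,1)$ is constantly $0$ and $h(\cdot,0)$ has no fixpoint. Then $\Lc_1\indep_O\Lc_2\mid\Lc_3$. The only fixpoint of $O$ is $(0,1,1)$, and the only fixpoint of $O_{\{1,3\}}$ is $(0,1)$. But the least fixpoint of $O_{\{2,3\}}$ is $(0,0)$. All three least fixpoints exist, and they do not fit together.

With $\Lc_1=\{0,1\}$ and $h(x_1,0)=1-x_1$, the lattice is complete and $O$ is not monotonic. With $\Lc_1=\{\dots,-2,-1,0\}$ and $h(x_1,0)=x_1-1$, the operator is monotonic and the lattice is not complete.
\end{example}

\subsection{Fixed-Parameter Tractability}

We adopt the conventions of \citet{heyninck}: $\Lc=2^X$ for a finite set $X$ of $n\geq1$ atoms, and \emph{the input size is $n$}. The \emph{size} of a CIT is the least $c$ that bounds both the number of leaves and the cardinality $|\Lc_J|$ for every leaf module $J$. This parameter bounds the size of the whole lattice, so exhaustive search suffices.

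\begin{propositionrep}\label{prop:fpt}
Let $O$ be an operator on $2^X$ that has a CIT of size $c$. Then $2^n\leq c^{2c}$. Suppose further that $O$ can be evaluated in time $t(n)$, where $t$ is computable and non-decreasing. Then in time $f(c)$, for a computable $f$ depending only on $t$, one can list all fixpoints of $O$, find the least one if it exists, and decide whether a given atom belongs to some fixpoint and whether it belongs to all.
\end{propositionrep}
\begin{appendixproof}
By Proposition~\ref{prop:tree}, an element of $2^X$ is determined by its restrictions to the leaf modules. There are at most $2c$ of these, and each restriction takes at most $c$ values. Hence $2^n\leq c^{2c}$, and so $n\leq 2c^2$. Tabulate $O$ by at most $c^{2c}$ evaluations, each taking time at most $t(2c^2)$. All the answers can be read off this table in time polynomial in its size.
\end{appendixproof}

Propositions~9 and~10 of \citet{heyninck} assert the bound $O(f(c)\cdot n)$ for these tasks when the operator is monotonic. The first assumes evaluation by a call to an $\mathsf{NP}$-oracle, and the second assumes evaluation in polynomial time. An $\mathsf{NP}$ query of length polynomial in $n$ can be answered in time $2^{n^{O(1)}}$, so both are cases of Proposition~\ref{prop:fpt}.

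\section{Related Work}\label{sec:related}

Lemma~\ref{lem:top} is not a new fact about least fixpoints. It is a special case of the \emph{fusion} or \emph{transfer} rule of abstract interpretation and fixpoint calculus \citep{cousot,mpc,backhouse}. That rule states that if $F$ and $G$ are monotonic operators on complete lattices, $\pi$ has an upper adjoint, and $\pi\circ F=G\circ\pi$, then $\pi(\lfp F)=\lfp G$. The upper adjoint of a restriction is $a\mapsto a\otimes\top$, and our proof is the usual one with this adjoint written out. We do not invoke the rule itself.

\citet{heyninck} proves the result on least fixpoints through a lemma on the agreement of the local operators on $\Lc_3$, an iteration of the second local operator starting from the bottom of $\Lc_2$, and a gluing step. The single inequality $O(a\otimes\top)\leq a\otimes\top$ replaces all three. Since it mentions only one module, the fixpoint argument need not be repeated along a tree.

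\citet{vgd} developed the splitting of \emph{stratifiable} operators. A module is the lower stratum of a stratification with two levels, and the passage from $\Oc_l(\cdot,y)$ and $\Oc_u(x,\cdot)$ to $S(\Oc)$ follows their plan. Their treatment of least fixpoints (Proposition~3.7 in the arXiv version) also extends a local fixpoint to a global one, by recursion over the strata, and uses well-founded induction for the converse. \citet[Proposition~6.4]{ce} derive the two-level case more briefly by quoting the triangular case of Beki\'c's pairing identity for least fixpoints. Both works also solve for the upper stratum, and so prove more than is needed here. In a cover every coordinate lies in the lower stratum of some such stratification. This is why we can leave out that half of their arguments and prove the other half directly.

The closest earlier statement is due to \citet[Theorem~3.4]{bv}. They show that a surjective morphism of complete lattices preserves the well-founded fixpoint of a symmetric approximating operator that \emph{respects} it. Our modules are the restrictions that an operator respects in their sense, and their \emph{parametrisations} play a role similar to our covers. Their proof transports well-founded inductions, which are ordinal-indexed sequences of refinements, and relies on the convergence theorem of \citet{dv}. Theorem~\ref{thm:main} deals only with restrictions, and needs neither that machinery nor symmetry.

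\section{Conclusion}\label{sec:conclusion}

For monotonic operators on complete product lattices, restriction to a module commutes with taking least fixpoints, because padding a local fixpoint with $\top$ gives a prefixpoint. Applied inside the stable operator and then to the stable operator itself, this observation proves the decomposition theorem for every cover.

The argument uses a top element. It therefore does not apply as it stands to the variant of AFT defined only on consistent pairs, where the information order generally has none. That variant lies outside the theorem considered here, and we leave it for future work.

\end{document}
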